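# A query-optimal distributed gradient-free and projection-free algorithm for nonsmooth stochastic constrained optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ networked agents that minimize an average of expected losses over a convex set in $\mathbb R^n$, using a stochastic zeroth-order oracle (SZO) and a linear minimization oracle (LMO). For smooth convex losses, Hou, Zeng and Chen reach accuracy $\epsilon$ with $\mathcal O(n/\epsilon^2)$ SZO calls per agent and $\mathcal O(1/\epsilon^2)$ LMO calls and communication rounds. This paper removes smoothness and lowers the SZO complexity to $\mathcal O(n\delta^2/(N\epsilon^2)+n^2\log^2(n/\epsilon))$, where $\delta^2$ is the gradient variance. The leading term is optimal up to an absolute constant. The same algorithm needs only $\mathcal O(n\log^2(n/\epsilon))$ network averages. It makes $\mathcal O(n\log^2(n/\epsilon))$ LMO calls if the losses can be evaluated on a ball around the constraint set, and $\mathcal O(n^2\log^3(n/\epsilon))$ if they can be evaluated only arbitrarily close to it. In the first case we determine both oracle complexities up to logarithmic factors, at low and high accuracy alike. We also obtain a polynomial bound for nonconvex objectives that depends only logarithmically on the smoothness constant.

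**Keywords:** Zeroth-order optimization, Projection-free method, Distributed optimization, Stochastic cutting planes, Oracle complexity

## 1 Introduction

In many learning and control tasks the data are spread over a network, and each agent can only evaluate its own loss on random samples. Zeroth-order methods address this situation. With two evaluations per sample, $\mathcal O(n/\epsilon^2)$ values suffice for Lipschitz convex losses [10, 27]. These bounds scale with the second moment of the gradient, so they do not improve as the noise becomes small.

When projections are expensive, Frank-Wolfe (FW) methods access the constraint set through linear minimization [16]. For smooth convex objectives, conditional gradient sliding uses $\mathcal O(1/\epsilon)$ LMO calls and $\mathcal O(1/\sqrt\epsilon)$ batches of gradients [18]; see [20] for a decentralized sliding method. For nonsmooth objectives, $\mathcal O(1/\epsilon^2)$ LMO calls suffice [4, 28].

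Zeroth-order FW methods were developed for smooth problems in [2, 5, 15], for nonsmooth problems in [21], and for several agents in [25]. Our starting point is the algorithm DSZO-FW of Hou, Zeng and Chen [14]. If every sample function is smooth and convex, it needs $\mathcal O(n/\epsilon^2)$ SZO calls per agent and $\mathcal O(1/\epsilon^2)$ LMO calls and communication rounds. Its bound for nonconvex objectives is exponential in $1/\epsilon$. In all these works the LMO bound grows at least polynomially in $1/\epsilon$.

Cutting-plane methods offer logarithmic dependence on the accuracy. With exact subgradients, Halbey [12] recently obtained $\mathcal O(\log(1/\epsilon))$ LMO calls in fixed dimension. The difficulty is noise. Salgia et al. [26] give a distributed cutting-plane method for isotropic sub-Gaussian gradient noise. Marsden et al. [23] use $\tilde{\mathcal O}(\delta^2/\epsilon^2+n)$ stochastic gradients when the noise is small in every direction with high probability. Under a variance bound alone they need $\tilde{\mathcal O}(n\delta^2/\epsilon^2+n)$ gradients, which coordinate differences turn into $\tilde{\mathcal O}(n^2\delta^2/\epsilon^2+n^2)$ function values.

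We show that, with function values, polylogarithmic dependence of the LMO and communication counts on $1/\epsilon$ costs neither this factor $n$ nor any logarithm in the leading SZO term. Table 1 compares the bounds.

**Table 1** Orders of complexity for convex objectives

| Reference | Objective | SZO per agent | LMO | Communication |
|---|---|---|---|---|
| [5], centralized | smooth | $n/\epsilon^2$ | $1/\epsilon$ | – |
| DSZO-FW [14] | smooth | $n/\epsilon^2$ | $1/\epsilon^2$ | $1/\epsilon^2$ |
| Sliding [18]† | smooth | $n/(N\epsilon^2)+n/\sqrt\epsilon$ | $1/\epsilon$ | $1/\sqrt\epsilon$ |
| Cutting planes [23]† | Lipschitz | $\tilde{\mathcal O}(n^2/(N\epsilon^2)+n^2)$ | not treated | not treated |
| Theorem 1(a) | Lipschitz | $n/(N\epsilon^2)+nT_\epsilon$ | $T_\epsilon$ | $T_\epsilon$ |
| Theorem 1(b) | Lipschitz | $n/(N\epsilon^2)+n^2\ell^2$ | $n^2\ell^3$ | $n\ell^2$ |

Here $\ell\approx\log(n/\epsilon)$ and $T_\epsilon=\min\{n\ell^2,\epsilon^{-2}\}$. Problem and graph constants are suppressed. † First-order results, translated using finite differences and exact averaging over the agents.

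The contributions are as follows.

- We design an algorithm that mixes many cheap stochastic gradient steps with rare, more accurate cuts. Only the average objective has to be convex, and no smoothness is needed.
- We prove that the costs of noise and of dimension add (Theorem 1). The noise term has linear speedup in $N$ and contains no logarithm and no Lipschitz constant. This proves the function-value analogue of Open Problem 1 in [23]. It does not settle that first-order problem.
- We replace the exponential nonconvex bound of [14] by a polynomial one that is governed by the negative curvature (Theorem 2).
- We show that the SZO and LMO bounds of Theorem 1(a) are optimal up to logarithms, and the noise term up to a constant (Theorem 3).

Section 2 presents the algorithm, Sect. 3 its guarantees, and Sect. 4 the lower bounds. Section 5 concludes. Proofs are in the Appendix.

**Notations** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of the space at hand, and $t_+=\max\{t,0\}$. In theorems and proofs, $\mathcal O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only, while $\tilde{\mathcal O}(\cdot)$ also hides logarithms.

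## 2 Problem statement and algorithm design

### 2.1 Problem statement

Agents $1,\dots,N$ are the nodes of an undirected graph and solve

$$\min_{x\in\mathcal X}h(x),\qquad h=\frac1N\sum_{i=1}^NH_i,\qquad H_i(x)=\mathbb E\,h_i(x,\xi^i).\tag{1}$$

Let $x^*$ be a minimizer and $h^*=h(x^*)$. The functions are defined on an open convex set $\mathcal U\supset\mathcal X$. We count three resources.

- **SZO:** agent $i$ obtains $h_i(x,\xi^i)$ for some $x\in\mathcal U$. As in [14], a sample may be evaluated at several points. We use two.
- **LMO:** an agent obtains $\mathrm{LMO}(y)\in\operatorname{argmin}_{z\in\mathcal X}\langle y,z\rangle$, for a fixed measurable choice of minimizer.
- **Communication round:** each agent sends $\mathcal O(n)$ real numbers to each neighbor.

The agents know a point $x_0\in\mathcal X$ and bounds $d$, $G$ and $\delta^2$ on the diameter, Lipschitz constant and variance (Sect. 3.1). We distinguish two cases.

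- In the *wide case*, $\mathcal U\supseteq x_0+3d\mathbb B$. We put $r=d$ and $m=2n$.
- In the *narrow case*, $\mathcal U\supseteq\mathcal X+r\mathbb B$ for a known $r>0$, however small. We put $m=n$.

### 2.2 Algorithm design

Fix $0<\epsilon\le Gd$. Table 2 lists the parameters. Note that $M\ge1$, $\Lambda\ge7$, $\rho_0\le d$ and $\omega\le1/(12n^2)$.

**Table 2** Parameters

| Symbols | Values |
|---|---|
| $c,\ \nu,\ M$ | $10^{-3},\quad \epsilon/20,\quad 12\sqrt n\,Gd/\nu$ |
| $\Lambda,\ \alpha,\ T$ | $\lceil\ln(mM/c)\rceil,\quad m\Lambda,\quad m\Lambda^2$ |
| $\gamma,\ \theta$ | $1/(4\Lambda),\quad \sqrt\Lambda$ |
| $\rho_0,\ \rho$ | $c\nu/(6GT),\quad \min\{\rho_0,r/2\}$ |
| $\omega,\ s$ | $c\nu/(12nGdT),\quad \omega\rho/n$ |
| $b_0$ | $1+\lfloor96\delta^2d^2/(nNc^2\nu^2\Lambda^2)\rfloor$ |

**Gradient estimator.** Fix an orthonormal basis $f_1,\dots,f_n$ whose entries have magnitude at most $\sqrt{2/n}$, such as the discrete cosine basis. To estimate a gradient at $x$, draw $\tilde x$ uniformly from $x+\rho\mathbb B$. Independently draw a diagonal matrix $S$ of independent uniform signs, and put $q_j=Sf_j$. With independent samples $\xi^i_{jt}$, let

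$$\hat\nabla_b=\frac1{Nb}\sum_{i=1}^N\sum_{j=1}^n\sum_{t=1}^b\frac{h_i(\tilde x+sq_j,\xi^i_{jt})-h_i(\tilde x,\xi^i_{jt})}{s}\,q_j.\tag{2}$$

This costs each agent $2nb$ SZO calls. Its mean given $(\tilde x,S)$ is

$$p=\sum_{j=1}^n\frac{h(\tilde x+sq_j)-h(\tilde x)}s\,q_j.$$

**Probes.** A *probe* at $w\in\mathbb B\subset\mathbb R^m$ produces a point $z\in\mathcal X$ and defines a vector $F$, which the agents do not observe.

- *Wide case.* Write $w=(w',w'')$, and put $x=x_0+2dw'$, $y=2Gw''$ and $z=\mathrm{LMO}(y)$. Apply the estimator at $x$, and let
$$F=\nu^{-1}\big(2d(p-y),\ 2G(x-z)\big).$$
- *Narrow case.* Put $x=x_0+dw$. Use Lemma 2 below to find $z\in\mathcal X$ and $y\in\mathbb B$ with
$$\|x-z\|\le\min_{v\in\mathcal X}\langle y,x-v\rangle+\rho_0.\tag{3}$$
Apply the estimator at $z$, and let $F=\nu^{-1}d\,(p+Gy)$.

The probe returns two vectors $g,g'$. They are obtained from the formula for $F$ by replacing $p$ with two copies of $\hat\nabla_b$ that share $(\tilde x,S)$ and use independent samples. A *coarse* probe has $b=b_0$, and a *fine* probe has $b=\Lambda b_0$. The quantities of the probe at iteration $k$ carry the subscript $k$.

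**Algorithm 1** Distributed stochastic zeroth-order tilt-and-cut method

Set $\Psi_1(u)=\frac\alpha2\|u\|^2$. For $k=1,2,\dots$, until $T$ tilts have been made, perform the following steps.

1. Let $U_k$ have density proportional to $e^{-\Psi_k}$ on $\mathbb B\subset\mathbb R^m$. Choose $w_k\in\mathbb B$ and a norm $\|\cdot\|_k$ such that, for all $v$,
$$\|v\|_k\le\sqrt{\operatorname{Var}\langle v,U_k\rangle}\le1.1\|v\|_k,\qquad|\mathbb E\langle v,U_k-w_k\rangle|\le\frac{\|v\|_k}{100\Lambda}.\tag{4}$$
2. With probability $1/\Lambda$, take a fine probe at $w_k$ and make a **cut**:
$$\gamma_k=\frac1{16\max\{\theta,\|g_k\|_k\}},\qquad\psi_k(u)=\gamma_k\langle g_k,u-w_k\rangle_+.$$
3. Otherwise take a coarse probe at $w_k$. If $\|g'_k\|_k\le\theta$, make a **tilt**:
$$\gamma_k=\gamma,\qquad\psi_k(u)=\gamma\langle g_k,u-w_k\rangle.$$
If $\|g'_k\|_k>\theta$, put $\gamma_k=0$ and $\psi_k=0$.
4. Set $\Psi_{k+1}=\Psi_k+\psi_k$.

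**Output.** Let $K$ be the number of iterations. Choose $\beta$ to minimize

$$\sum_{k=1}^K\beta_k\langle g_k,w_k\rangle+\Big\|\sum_{k=1}^K\beta_kg_k\Big\|,\tag{5}$$

subject to $0\le\beta_k\le\gamma_k$ at cuts and $\beta_k=\gamma_k$ at all other iterations. Return $\hat x=\sum_k\lambda_kz_k\in\mathcal X$, where $\lambda_k=\beta_k/\sum_j\beta_j$.

**Remark 1** On a graph of diameter $D$, a breadth-first spanning tree is built once in $\mathcal O(D)$ rounds. A sum or a broadcast then takes $2D$ rounds. In each iteration one agent performs Step 1, tosses the coin, calls the LMO and broadcasts the probe data. The network sums the local parts of (2), and the same agent announces $\gamma_k$. An iteration therefore takes $\mathcal O(D)$ rounds. All agents hold the same record, so this role can rotate, and all of them receive $\hat x$.

**Remark 2** The exact mean and covariance of $U_k$ satisfy (4) and involve no oracle calls. The tolerance leaves room for moments computed by log-concave sampling, as in [6, 22]. We do not count this arithmetic, which is much heavier than an FW step.

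**Remark 3** A cutting-plane method that makes each of its $n\Lambda$ cuts accurate to order $\epsilon$ pays an extra factor $\Lambda$ in the noise term. Here the final accuracy comes from averaging the tilts. A cut needs accuracy only of order $\epsilon\sqrt\Lambda$, which cancels this factor.

Several ingredients are borrowed. Tilts are exponential weights with a Gaussian prior [13], and cuts soften the center-of-gravity method [6, 11]. Problem (5) computes an accuracy certificate in the sense of [24]. The observation that noise matters mainly in the direction of a minimizer is from [23]. Differencing at a perturbed point follows [19], and the random signs follow [1]. The wide probe uses variable splitting as in [4, 12], and the narrow probe uses the constraint reduction of [8].

## 3 Assumptions and convergence analysis

### 3.1 Assumptions and facts

**Assumption 1** The graph is connected and has diameter $D$.

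**Assumption 2** The set $\mathcal X$ is compact and convex, with diameter at most $d$.

**Assumption 3** The average objective $h$ is $G$-Lipschitz on $\mathcal U$.

**Assumption 4** Each $h_i$ is jointly measurable, and $h_i(\cdot,\xi^i)$ and $H_i$ are locally Lipschitz on $\mathcal U$. Samples are independent, and $\mathbb E\|\nabla h_i(x,\xi^i)-\nabla H_i(x)\|^2\le\delta^2$ for almost every $x\in\mathcal U$.

We use two facts about log-concave distributions. Recall that linear images of such distributions are log-concave.

**Fact 1** *Let $Z$ be a real log-concave variable with mean zero and standard deviation $\sigma$. Then $\mathbb EZ_+\ge\sigma/8$. If $\sigma\le1/4$, then $\ln\mathbb Ee^Z\le2\sigma^2$.*

*Proof* Assume $\sigma>0$. By [22, Sect. 5], the density of $Z$ is at most $1/\sigma$, and $\mathbb P(|Z|>t\sigma)\le e^{1-t}$. The density bound gives $2\mathbb EZ_+=\mathbb E|Z|\ge\sigma/4$. The tail bound gives $\mathbb E|Z|^j\le e\,j!\,\sigma^j$. Hence $\mathbb Ee^Z\le1+\sigma^2/2+e\sigma^3/(1-\sigma)\le1+2\sigma^2$. □

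**Fact 2** *Let $U$ have density proportional to $e^{-\Psi}$ on $\mathbb B$, with $\Psi-\frac\alpha2\|\cdot\|^2$ convex. Then*

$$\operatorname{Var}\langle v,U\rangle\le\frac{\|v\|^2}{\alpha},\qquad\ln\mathbb Ee^{\langle v,U-\mathbb EU\rangle}\le\frac{\|v\|^2}{2\alpha}.$$

The first bound is the Brascamp–Lieb inequality [7]. Applied to linear perturbations of $\Psi$, it bounds the Hessian of the logarithmic moment generating function, which gives the second. In particular, $\|v\|_k\le\|v\|/\sqrt\alpha$.

### 3.2 Convergence analysis

In Lemmas 1–5, Assumptions 1–4 hold and $h$ is convex on $\mathcal U$. The first lemma shows that (2) spreads its variance evenly over all directions, even when the gradient noise is concentrated in one.

**Lemma 1** *Apply the estimator at a point $x$ with $x+2\rho\mathbb B\subset\mathcal U$. Then $\|p\|\le\sqrt nG$ and $\mathbb E\|p-\nabla h(\tilde x)\|\le2nG\omega$. For every fixed $v$,*

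$$\mathbb E\langle\hat\nabla_b-p,v\rangle^2\le\frac{24\delta^2}{nNb}\|v\|^2.$$

The next lemma is a standard application of the center-of-gravity method.

**Lemma 2** *For $x\in x_0+d\mathbb B$, a pair $(z,y)$ satisfying (3) can be found with $\mathcal O(n\log(4d/\rho_0))$ LMO calls.*

These lemmas give the properties of probes on which the analysis rests. For a probe, define the error $\iota=3G\rho_0+3d\|p-\nabla h(\tilde x)\|$.

**Lemma 3** *There is a point $u^*\in\mathbb B$, depending only on the instance, such that a probe at any $w\in\mathbb B$ has the following properties.*

1. *$\|F\|\le M$ and $\mathbb E[g\mid F,g']=F$. The law of $F$ is the same for coarse and fine probes.*
2. *For fixed $v$, both $\mathbb E\langle g-F,v\rangle^2$ and $\mathbb E\langle g'-F,v\rangle^2$ are at most $c^2\Lambda^2\|v\|^2$ for a coarse probe and at most $c^2\Lambda\|v\|^2$ for a fine probe.*
3. *$\nu\langle F,u^*-w\rangle\le\iota$ and $\mathbb E\iota\le c\nu/T$.*

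To measure progress, put $\phi_k=\min\{1,\|g_k\|_k/\theta\}$ at cuts and $\phi_k=0$ otherwise. Also let

$$E_k=2e^{-\Lambda}\gamma_k\|g_k\|+\mathbf 1_{\{k\text{ is a tilt}\}}\,\frac{2\gamma^2}{\alpha}\|g_k-g'_k\|^2.$$

**Lemma 4** *On every sample path, for all $k\le K$ and $u\in\mathbb B$,*

$$\frac1{256}\sum_{j\le k}\phi_j-\sum_{j\le k}\psi_j(u)\le2\alpha+\sum_{j\le k}E_j.\tag{6}$$

Taking $u=u^*$ in (6) bounds the number of iterations. Maximizing over $u$ bounds the error of the output.

**Lemma 5** *We have $\mathbb EK\le1100T$, and*

$$\mathbb E\max_{u\in\mathbb B}\sum_k\lambda_k\langle g_k,w_k-u\rangle\le15,\qquad\mathbb E\Big|\sum_k\lambda_k\langle g_k-F_k,w_k-u^*\rangle\Big|\le1.\tag{7}$$

We can now state the main result. All costs are expected values. SZO calls are counted per agent, and LMO calls over the whole network.

**Theorem 1 (Convex objective)** *Let Assumptions 1–4 hold, let $h$ be convex on $\mathcal U$, and let $0<\epsilon\le Gd$. Put*

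$$\ell=\ln\frac{2nGd}{\epsilon},\qquad T_\epsilon=\min\Big\{n\ell^2,\frac{G^2d^2}{\epsilon^2}\Big\}.$$

*The agents can compute a common point $\hat x\in\mathcal X$ with $\mathbb Eh(\hat x)-h^*\le\epsilon$ at the following costs.*

*(a) In the wide case,*

$$\mathcal O\Big(\frac{n\delta^2d^2}{N\epsilon^2}+nT_\epsilon\Big)\text{ SZO calls},\qquad\mathcal O(T_\epsilon)\text{ LMO calls},\qquad\mathcal O(DT_\epsilon)\text{ rounds}.$$

*(b) In the narrow case, independently of $r$,*

$$\mathcal O\Big(\frac{n\delta^2d^2}{N\epsilon^2}+n^2\ell^2\Big)\text{ SZO calls},\qquad\mathcal O(n^2\ell^3)\text{ LMO calls},\qquad\mathcal O(Dn\ell^2)\text{ rounds}.$$

Algorithm 1 gives part (b) and the branch $T_\epsilon=n\ell^2$ of part (a). The other branch uses a primal-dual subgradient method in the manner of [4]. By Markov's inequality, the same orders hold as fixed budgets if one asks for an $\epsilon$-optimal point with probability $0.9$.

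For nonconvex objectives we use the FW-gap, $\operatorname{gap}(x)=\max_{z\in\mathcal X}\langle\nabla h(x),x-z\rangle$.

**Theorem 2 (Nonconvex objective)** *Let Assumptions 1–4 hold with $\mathcal U\supseteq\mathcal X+3d\mathbb B$, and let $0<\epsilon\le Gd$. Suppose that, on $\mathcal U$, $h$ is $L$-smooth and $h+\frac\mu2\|\cdot\|^2$ is convex, where $0\le\mu\le L$. Let $\Delta>0$ bound $h(x_0)-h^*$, and put*

$$P=1+\frac{\mu d^2\Delta}{\epsilon^2},\qquad\bar\ell=\ln\frac{2n(Gd+Ld^2)}{\epsilon}.$$

*Given $L,\mu,\Delta$, the agents can compute $\hat x\in\mathcal X$ with $\mathbb E\operatorname{gap}(\hat x)\le\epsilon$ using*

$$\mathcal O\Big((P+\bar\ell^3)\frac{n\delta^2d^2}{N\epsilon^2}+(P+\bar\ell)\,n^2\bar\ell^2\Big)$$

*SZO calls, $\mathcal O((P+\bar\ell)n\bar\ell^2)$ LMO calls and $\mathcal O(D(P+\bar\ell)n\bar\ell^2)$ rounds.*

**Remark 4** The estimator of [14] also evaluates functions outside $\mathcal X$, so its hypotheses must be read on a neighborhood of $\mathcal X$. They then imply those of Theorem 1(b). When they hold on the ball of the wide case, Theorem 1(a) is never worse than [14, Theorem 1] in its dependence on $n$ and $\epsilon$.

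For smooth objectives, part (a) improves the LMO bound of sliding [18] when $Ld^2/\epsilon\gg n\ell^2$, and its communication bound when $Ld^2/\epsilon\gg n^2\ell^4$. At lower accuracy, sliding remains preferable. Unlike DSZO-FW, our method needs $G$, $\delta$ and $\epsilon$ in advance.

**Remark 5** One may always take $\mu=L$ in Theorem 2, which replaces the exponential bound of [14] by $\tilde{\mathcal O}(n/(N\epsilon^4)+n^2/\epsilon^2)$. In that case the exponent of $\epsilon$ is worse than in the centralized bound $\mathcal O(n/\epsilon^3)$ of [15], which uses smoothness of the samples. The gain is for small $\mu$. For convex $h$, even the FW-gap is made small with $\tilde{\mathcal O}(n)$ LMO calls and network averages.

## 4 Lower bounds

The next theorem applies to all randomized algorithms, with unlimited communication and unlimited reuse of samples.

**Theorem 3** *There are absolute constants $n_0,\epsilon_0>0$ with the following property. Let $n\ge n_0$ and $0<\epsilon\le\epsilon_0Gd$, and put $T_*=\min\{n,G^2d^2/\epsilon^2\}$. Suppose an algorithm returns $\hat x\in\mathcal X$ with $\mathbb Eh(\hat x)-h^*\le\epsilon$ on every instance of Theorem 1(a) with these parameters. Then, in the worst case, some agent makes*

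$$\Omega\Big(\frac{n\delta^2d^2}{N\epsilon^2}+\frac{nT_*}{\log T_*}\Big)$$

*SZO calls in expectation. The worst-case expected number of LMO calls is $\Omega(T_*)$.*

The first SZO term adapts the argument of [10]. It holds already for linear losses, so the leading term of Theorem 1 is also optimal in the smooth class of [14]. The second SZO term follows from a theorem of Zhang et al. [29]. The LMO bound adapts the sparsity argument of [16, 17]. We prove no lower bound on communication.

## 5 Conclusions

For distributed convex optimization with two function values per sample, the cost of noise and the cost of solving the noiseless problem add. The optimal noise term is compatible with LMO and communication counts that are polylogarithmic in $1/\epsilon$, without smoothness or tail assumptions. The results are theoretical: the constants are large, and we report no simulations. It remains to find a cheap replacement for Step 1 and to decide whether the larger LMO count of the narrow case is necessary.

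## Appendix

### 1.1 Proof of Lemma 1

Each coordinate of $p$ in the basis $(q_j)$ has magnitude at most $G$, so $\|p\|\le\sqrt nG$.

Fix $S$ and $j$, and let $\varphi(y)=(h(y+sq_j)-h(y))/s\in[-G,G]$. Almost surely $h$ is differentiable at $\tilde x$, and convexity gives

$$\varphi(\tilde x-sq_j)\le\langle\nabla h(\tilde x),q_j\rangle\le\varphi(\tilde x)=\langle p,q_j\rangle.$$

The laws of $\tilde x$ and $\tilde x-sq_j$ are uniform on two balls of radius $\rho$ that both contain $x+(\rho-s)\mathbb B$. Their total variation distance is therefore at most $1-(1-s/\rho)^n\le\omega$. Hence $\mathbb E|\langle p-\nabla h(\tilde x),q_j\rangle|\le2G\omega$. Summing over $j$ proves the second claim.

Let $\zeta_i(y,\xi)=h_i(y,\xi)-H_i(y)$. Given $(\tilde x,S)$, the terms of $\hat\nabla_b-p$ are independent and centered. Thus

$$\mathbb E\langle\hat\nabla_b-p,v\rangle^2=\frac1{N^2b}\sum_{i,j}\mathbb E\Big[\langle q_j,v\rangle^2\Big(\frac{\zeta_i(\tilde x+sq_j,\xi^i)-\zeta_i(\tilde x,\xi^i)}s\Big)^2\Big].$$

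By the theorems of Rademacher and Fubini, the quotient almost surely equals $\int_0^1\langle\nabla\zeta_i(\tilde x+tsq_j,\xi^i),q_j\rangle\,dt$.

Let $Y$ be uniform on $x+(\rho+s)\mathbb B$ and independent of everything else. Given $S$ and $t$, the density of $\tilde x+tsq_j$ is at most $(1+s/\rho)^n\le2$ times that of $Y$. By Jensen's inequality, each expectation in the sum is at most

$$2\,\mathbb E\big[\langle q_j,v\rangle^2\langle q_j,\nabla\zeta_i(Y,\xi^i)\rangle^2\big].$$

For fixed $a$, the variable $\langle q_j,a\rangle$ is a weighted sum of independent signs with variance at most $2\|a\|^2/n$. Its fourth moment is at most $12\|a\|^4/n^2$. Cauchy–Schwarz over $S$, followed by Assumption 4, bounds the last display by $24\delta^2\|v\|^2/n^2$. There are $Nn$ terms, and the claim follows. □

### 1.2 Proof of Lemma 2

Start with $Y_1=\mathbb B\subset\mathbb R^n$. At step $j$, let $y_j$ be the centroid of $Y_j$ and $z_j=\mathrm{LMO}(-y_j)$. Put

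$$a_j=\langle y_j,x-z_j\rangle=\min_{v\in\mathcal X}\langle y_j,x-v\rangle.$$

If $z_j=x$, return $(x,0)$. Otherwise let $Y_{j+1}=\{y\in Y_j:\langle y,x-z_j\rangle\ge a_j\}$.

By Grünbaum's theorem [11], a halfspace through the centroid retains at most a fraction $1-1/e$ of the volume. Let $\kappa=\rho_0/(4d)$. After $\mathcal O(n\log(1/\kappa))$ steps, the volume is less than $\kappa^n\operatorname{vol}\mathbb B$.

For each $y\in\mathbb B$, some point of $(1-\kappa)y+\kappa\mathbb B$ has then been removed, say at step $j$. That point is within $2\kappa$ of $y$, and $\|x-z_j\|\le2d$, so $\langle y,x-z_j\rangle\le a_j+\rho_0$. By the minimax theorem,

$$\operatorname{dist}(x,\operatorname{conv}\{z_j\})=\max_{y\in\mathbb B}\min_j\langle y,x-z_j\rangle\le\max_ja_j+\rho_0.$$

Return the point of $\operatorname{conv}\{z_j\}$ nearest to $x$, together with the $y_j$ that has the largest $a_j$. □

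### 1.3 Proof of Lemma 3

In the wide case, $\|y\|\le2G$ and $\|x-z\|\le3d$, so $\nu\|F\|\le(2\sqrt n+10)Gd$. In the narrow case, $\nu\|F\|\le(\sqrt n+1)Gd$. The rest of property 1 holds by construction.

By Lemma 1, the second moments in property 2 are at most $96\delta^2d^2\|v\|^2/(nNb\nu^2)$. The choice of $b_0$ gives the stated bounds. Lemma 1 also gives $\mathbb E\iota\le3G\rho_0+6nGd\omega=c\nu/T$. It remains to choose $u^*$.

*Wide case.* For $\|\bar y\|\le G$, let

$$u(\bar y)=\Big(\frac{x^*-x_0}{2d},\frac{\bar y}{2G}\Big)\in\mathbb B.$$

Expanding the inner product gives

$$\nu\langle F,w-u(\bar y)\rangle=\langle p,x-x^*\rangle+\langle y,x^*-z\rangle-\langle\bar y,x-z\rangle.$$

The middle term is nonnegative because $z=\mathrm{LMO}(y)$. Convexity and Assumption 3 give $\langle\nabla h(\tilde x),x-x^*\rangle\ge h(x)-h^*-2G\rho$. Since $\|x-x^*\|\le3d$,

$$\nu\langle F,w-u(\bar y)\rangle\ge h(x)-h^*-\langle\bar y,x-z\rangle-\iota.\tag{8}$$

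By optimality of $x^*$, some $y^*\in\partial h(x^*)$ satisfies $\langle y^*,v-x^*\rangle\ge0$ for all $v\in\mathcal X$. It has norm at most $G$, and

$$h(x)-h^*-\langle y^*,x-z\rangle\ge\langle y^*,z-x^*\rangle\ge0.$$

Thus property 3 holds with $u^*=u(y^*)$.

*Narrow case.* Let $u^*=(x^*-x_0)/d$. Now $\tilde x$ is within $\rho$ of $z$, so

$$\langle\nabla h(\tilde x),x-x^*\rangle\ge h(z)-h^*-2G\rho-G\|x-z\|.$$

By (3), $G\langle y,x-x^*\rangle\ge G\|x-z\|-G\rho_0$. Adding these inequalities and using $\|x-x^*\|\le2d$, we obtain

$$\nu\langle F,w-u^*\rangle\ge h(z)-h^*-\iota\ge-\iota.\tag{9}$$

This proves property 3. □

### 1.4 Proof of Lemma 4

In this proof the sample path is fixed, and expectations are over $U_k$ only. Each $\psi_k$ is convex, so Facts 1 and 2 apply to $U_k$. Define

$$V_k=-\ln\Big(\frac1{\operatorname{vol}\mathbb B}\int_{\mathbb B}e^{-\Psi_k}\Big).$$

Then $V_1\ge0$ and $V_{k+1}-V_k=-\ln\mathbb Ee^{-\psi_k(U_k)}$.

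*Cuts.* Put $t=\gamma_k\|g_k\|_k=\phi_k/16\le1/16$. Fact 1 and (4) give $\mathbb E\psi_k(U_k)\ge t/8-t/100$ and $\mathbb E\psi_k(U_k)^2\le1.25t^2$. Since $e^{-a}\le1-a+a^2/2$ for $a\ge0$,

$$\mathbb Ee^{-\psi_k(U_k)}\le1-0.115t+0.625t^2\le1-t/16.$$

Hence $V_{k+1}-V_k\ge\phi_k/256$.

*Tilts.* Put $\bar u=\mathbb EU_k$ and $\chi=\gamma\|g_k-g_k'\|/\sqrt\alpha$. By Cauchy–Schwarz,

$$V_k-V_{k+1}\le\gamma\langle g_k,w_k-\bar u\rangle+\tfrac12\ln\mathbb Ee^{-2\gamma\langle g'_k,U_k-\bar u\rangle}+\tfrac12\ln\mathbb Ee^{-2\gamma\langle g_k-g'_k,U_k-\bar u\rangle}.$$

By (4), the first term is at most $(\gamma\theta+\chi)/(100\Lambda)\le0.01/\Lambda+\chi^2$. The exponent in the second term has standard deviation at most $2.2\gamma\theta=0.55/\sqrt\Lambda\le1/4$, so Fact 1 bounds that term by $0.31/\Lambda$. Fact 2 bounds the third term by $\chi^2$. Therefore

$$V_k-V_{k+1}\le\frac1{2\Lambda}+2\chi^2.$$

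There are at most $T$ tilts, so the terms $1/(2\Lambda)$ add up to at most $\alpha/2$.

*Upper bound on $V_{k+1}$.* The set $(1-e^{-\Lambda})u+e^{-\Lambda}\mathbb B$ lies in $\mathbb B$ and has relative volume $e^{-\alpha}$. Its points are within $2e^{-\Lambda}$ of $u$, and $\psi_j$ is $\gamma_j\|g_j\|$-Lipschitz. Restricting the integral to this set gives

$$V_{k+1}\le\tfrac32\alpha+\sum_{j\le k}\big(\psi_j(u)+2e^{-\Lambda}\gamma_j\|g_j\|\big).$$

Comparing this with the sum of the increments proves (6). □

### 1.5 Proof of Lemma 5

Let $\mathbb E_k$ and $\mathbb P_k$ condition on everything up to and including Step 1 of iteration $k$. We first prove three one-step bounds.

*The errors $E_k$.* We have $e^{-\Lambda}M\le c$ and $e^{-\Lambda}\sqrt m\,\Lambda\le\Lambda e^{-\Lambda/2}\le1$. By Lemma 3, either kind of probe satisfies

$$e^{-\Lambda}\mathbb E\|g\|\le e^{-\Lambda}(M+c\sqrt m\,\Lambda)\le2c.$$

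A coarse probe also has $\mathbb E\|g-g'\|^2\le2mc^2\Lambda^2$. A cut occurs with probability $1/\Lambda$ and has $\gamma_k\le1/(16\theta)$. Hence

$$\mathbb E_kE_k\le4c\Big(\frac1{4\Lambda}+\frac1{16\Lambda}\Big)+\frac{c^2}{4\Lambda}\le\frac{3c}{2\Lambda}.\tag{10}$$

*The loss at $u^*$.* Property 3 gives $\mathbb E_k\langle F_k,u^*-w_k\rangle_+\le c$. The decision to tilt depends only on the past, the coin and $g'_k$. By property 1, we may therefore replace $g_k$ by $F_k$ in the expected contribution of a tilt. For a fine probe, property 2 gives

$$\mathbb E|\langle g-F,u^*-w\rangle|\le2c\theta.\tag{11}$$

Consequently,

$$\mathbb E_k\psi_k(u^*)\le\gamma c+\frac{c+2c\theta}{16\theta\Lambda}\le\frac c{2\Lambda}.\tag{12}$$

*Progress.* Let $\Phi(v)=\min\{1,\|v\|_k/\theta\}$. For either kind of probe, both $g-F$ and $g'-F$ have expected $\|\cdot\|_k$-norm at most $c\Lambda\sqrt{m/\alpha}=c\theta$. Since $F_k$ has the same law for both kinds,

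$$\mathbb E_k[\Phi(g_k)\mid\text{fine}]\ge\mathbb E_k[\Phi(g'_k)\mid\text{coarse}]-2c\ge\mathbb P_k(\text{no tilt}\mid\text{coarse})-2c.$$

A coarse probe has probability at least $1/2$, so

$$\mathbb E_k\phi_k\ge\frac{1-2c-2\mathbb P_k(\text{tilt})}{\Lambda}.\tag{13}$$

*Number of iterations.* Apply (6) at time $\min\{K,k\}$ with $u=u^*$, and write $\bar K=\mathbb E\min\{K,k\}$. The event $\{K\ge j\}$ is determined before iteration $j$, and there are at most $T$ tilts. Hence (10), (12) and (13) yield

$$\frac{(1-2c)\bar K-2T}{256\Lambda}\le2\alpha+\frac{2c\bar K}\Lambda.$$

Since $\alpha\Lambda=T$, this reads $(1-514c)\bar K\le514T$. Letting $k\to\infty$ gives $\mathbb EK\le1100T$.

*First bound in (7).* The quantity (5) equals $\max_{u\in\mathbb B}\sum_k\beta_k\langle g_k,w_k-u\rangle$. For fixed $u$, the minimum of this sum over admissible $\beta$ is $-\sum_k\psi_k(u)$. By the minimax theorem and (6), the minimum of (5) is at most $2\alpha+\sum_kE_k$.

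Moreover $\sum_k\beta_k\ge\gamma T=\alpha/4$, and (10) gives $\mathbb E\sum_kE_k\le1.65\alpha$. The first expectation in (7) is therefore at most $4(2+1.65)<15$.

*Second bound in (7).* Put $X_k=\langle g_k-F_k,w_k-u^*\rangle$. The weights of the cuts depend on the whole run, so we bound their contribution in absolute value. By (11),

$$\mathbb E\sum_{\text{cuts}}\beta_k|X_k|\le\frac{\mathbb EK}{\Lambda}\cdot\frac{2c\theta}{16\theta}\le0.14\alpha.$$

The tilts all have weight $\gamma$. The variables $\gamma X_k\mathbf 1_{\{k\text{ is a tilt}\}}$ are martingale differences with conditional second moments at most $4\gamma^2c^2\Lambda^2=c^2/4$. Hence

$$\mathbb E\Big|\sum_{\text{tilts}}\gamma X_k\Big|\le\frac c2\sqrt{\mathbb EK}\le0.02\alpha.$$

Dividing the sum of the two bounds by $\alpha/4$ completes the proof. □

### 1.6 Proof of Theorem 1

*Accuracy of Algorithm 1.* In the wide case, let $\bar x=\sum_k\lambda_kx_k$. Choose $\bar y$ with $\|\bar y\|\le G$ and $-\langle\bar y,\bar x-\hat x\rangle=G\|\bar x-\hat x\|$, and put $u=u(\bar y)$. Then

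$$h(\hat x)\le h(\bar x)+G\|\bar x-\hat x\|\le\sum_k\lambda_k\big(h(x_k)-\langle\bar y,x_k-z_k\rangle\big).$$

The vector $g_k-F_k$ vanishes in the second block, and $u-u^*$ vanishes in the first, so they are orthogonal. Thus (8) gives

$$h(\hat x)-h^*\le\nu\sum_k\lambda_k\langle g_k,w_k-u\rangle-\nu\sum_k\lambda_k\langle g_k-F_k,w_k-u^*\rangle+\sum_k\lambda_k\iota_k.\tag{14}$$

In the narrow case, (14) holds with $u=u^*$, by (9) and convexity.

In both cases $\mathbb E\sum_{k\le K}\iota_k\le\mathbb EK\cdot c\nu/T\le1.1\nu$. Together with (7), this yields $\mathbb Eh(\hat x)-h^*\le17.1\nu\le\epsilon$.

*Cost of Algorithm 1.* A coarse probe costs each agent $4nb_0$ SZO calls, and a fine probe costs $\Lambda$ times as many. The conditional expected cost of an iteration is therefore at most $8nb_0$. The expected total is at most

$$8800\,nb_0T=\mathcal O\Big(nm\Lambda^2+\frac{m\delta^2d^2}{N\epsilon^2}\Big).$$

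Here $m\le2n$ and $\Lambda=\mathcal O(\ell)$. Each iteration takes $\mathcal O(D)$ rounds. It makes one LMO call in the wide case and, by Lemma 2, $\mathcal O(n\ell)$ calls in the narrow case. This proves (b), and proves (a) when $T_\epsilon=n\ell^2$.

*The remaining branch of (a).* Use wide probes with $b=1+\lfloor\delta^2/(NG^2)\rfloor$. Since $\|p-\nabla h(\tilde x)\|\le2\sqrt nG$, Lemma 1 gives $\mathbb E\|p\|^2\le2G^2+8n^{3/2}G^2\omega\le3G^2$. Hence

$$\nu^2\mathbb E\|g\|^2\le\big(4(\sqrt3+2)^2+36+96\big)G^2d^2\le196G^2d^2.$$

Let $K=\lceil196G^2d^2/\nu^2\rceil$ and $w_1=0$. Let $w_{k+1}$ be $w_k-g_k/K$, rescaled into $\mathbb B$ if necessary, and output $\hat x=\sum_k\lambda_kz_k$ with $\lambda_k=1/K$. Telescoping $\|w_k-u\|^2$ gives, for all $u\in\mathbb B$,

$$\frac1K\sum_k\langle g_k,w_k-u\rangle\le\frac12+\frac1{2K^2}\sum_k\|g_k\|^2.$$

The right side has expectation at most $1$. Inequality (14) still holds. Its second sum now has mean zero, and its last sum has mean at most $\nu$. The expected error is at most $2\nu$. The method uses $K=\mathcal O(G^2d^2/\epsilon^2)$ LMO calls, $\mathcal O(DK)$ rounds and $4nbK$ SZO calls, as claimed. □

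### 1.7 Proof of Theorem 2

We minimize over contracted copies of $\mathcal X$, as in [9], and then refine the scale geometrically, in the spirit of [3]. For $x\in\mathcal X$ and $0<\tau\le1$, define

$$\mathcal X_\tau(x)=x+\tau(\mathcal X-x),\qquad\Gamma_\tau(x)=\frac1\tau\Big(h(x)-\min_{\mathcal X_\tau(x)}h\Big).$$

Smoothness gives $\operatorname{gap}(x)\le\Gamma_\tau(x)+L\tau d^2/2$.

A *$(\tau,a)$-step* from $x$ applies Theorem 1(a), with accuracy $\tau a$, to $h+\frac\mu2\|\cdot-x\|^2$ on $\mathcal X_\tau(x)$. The agents add the known quadratic to their function values, which leaves the noise unchanged. The new objective is convex and $(G+4\mu d)$-Lipschitz on $\{v\in\mathcal U:\|v-x\|<4d\}$. The new set has diameter at most $\tau d$, and its LMO costs one call to that of $\mathcal X$. The cost bound of a step is thus independent of $\tau$. Its output $x^+$ satisfies

$$\mathbb E[h(x^+)\mid x]\le h(x)-\tau\Gamma_\tau(x)+\tau a+\mu\tau^2d^2/2.\tag{15}$$

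*First phase.* Let $\tau_0=\min\{1,\epsilon/(8\mu d^2)\}$, with $\tau_0=1$ if $\mu=0$.

If $\tau_0=1$, take one $(1,\epsilon/8)$-step from $x_0$ and call its output $x$. Since $\Gamma_1=h-h^*$, (15) gives $\mathbb E\Gamma_1(x)\le3\epsilon/16$.

If $\tau_0<1$, take $\lceil8\Delta/(\tau_0\epsilon)\rceil=\mathcal O(P)$ consecutive $(\tau_0,\epsilon/8)$-steps from $x_0$. Let $x$ be the starting point of a uniformly random one of these steps. Summing (15) gives $\mathbb E\Gamma_{\tau_0}(x)\le5\epsilon/16$.

*Second phase.* Let $J=\lceil\log_2(2+8Ld^2/\epsilon)\rceil$ and $a=\epsilon/(4J)$. For $\tau=\tau_0/2,\dots,\tau_0/2^J$, take a $(\tau,a)$-step from $x$, and replace $x$ by $x^+$ with probability $1/2$.

Since $1-(1-\tau)^2\le2\tau$, we have $\mathcal X_\tau(x^+)\subseteq\mathcal X_{2\tau}(x)$. Hence

$$\tau\Gamma_\tau(x^+)\le h(x^+)-h(x)+2\tau\Gamma_{2\tau}(x).$$

Combining this with (15) gives

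$$\tfrac12\Gamma_\tau(x)+\tfrac12\mathbb E[\Gamma_\tau(x^+)\mid x]\le\Gamma_{2\tau}(x)+\frac a2+\frac{\mu\tau d^2}4.$$

Summing over the $J$ scales, the final point satisfies

$$\mathbb E\operatorname{gap}(\hat x)\le\frac{5\epsilon}{16}+\frac\epsilon8+\frac\epsilon{32}+\frac\epsilon{16}<\epsilon.$$

We used $\mathcal O(P)$ steps with $a=\epsilon/8$ and $J=\mathcal O(\bar\ell)$ steps with $a=\epsilon/(4J)$. In each step, the logarithm in Theorem 1 is $\mathcal O(\bar\ell)$. Adding the costs proves the theorem. □

### 1.8 Proof of Theorem 3

We prove the three terms separately, and may assume that the expected costs are finite.

*Noise term.* Assume $\delta>0$. Let $\mathcal X=\frac d2\mathbb B$ and $a=4\epsilon/d\le G$. For $\sigma$ uniform on $\{\pm1\}^n$, let

$$h_i(x,\xi)=\langle\xi,x\rangle,\qquad\xi\sim\mathcal N\big(a\sigma/\sqrt n,\ \delta^2I/n\big).$$

Let $Q$ be the expected total number of SZO calls, averaged over $\sigma$.

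Orthogonalize each query against the earlier queries on the same sample. Call $t$ is then either redundant, in which case we put $v_t=0$, or equivalent to querying a unit vector $v_t$. In the latter case its answer is conditionally $\mathcal N(a\langle\sigma,v_t\rangle/\sqrt n,\ \delta^2/n)$.

Let $\mathbb P_\sigma$ be the law of the transcript, including the random seed, and let $\sigma^{(j)}$ be $\sigma$ with coordinate $j$ flipped. The chain rule gives

$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^{(j)}})=\frac{2a^2}{\delta^2}\,\mathbb E_\sigma\sum_tv_{tj}^2.$$

Let $\bar\sigma_j$ be the conditional mean of $\sigma_j$ given the transcript and the other signs. By Pinsker's inequality, $\mathbb E\bar\sigma_j^2$ is at most twice the conditional mutual information of $\sigma_j$ and the transcript. By convexity of the divergence, that information is at most half the average of the displayed quantity. Thus $\sum_j\mathbb E\bar\sigma_j^2\le2a^2Q/\delta^2$.

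Since $h^*=-ad/2$ and $\mathbb E\sigma_j\hat x_j=\mathbb E\bar\sigma_j\hat x_j$, Cauchy–Schwarz gives

$$\epsilon\ge\mathbb Eh(\hat x)-h^*\ge2\epsilon\Big(1-\sqrt{\frac{2a^2Q}{n\delta^2}}\Big).$$

Hence $Q\ge n\delta^2d^2/(128\epsilon^2)$. For some $\sigma$, some agent makes at least $Q/N$ calls in expectation.

*Noiseless term.* We use [29, Theorem 6]. For $n$ above and $\epsilon'$ below absolute constants, it states the following. Any randomized algorithm that minimizes $2$-Lipschitz convex functions on $\mathbb B$ to accuracy $\epsilon'$ with probability at least $1/2$ needs $\Omega(nk/\log k)$ exact values, where $k=\min\{n,\epsilon'^{-2}\}$. The bound is proved there for functions $f(x)=\max_j\langle a_j,x\rangle$ with $\|a_j\|\le2$. These are positively homogeneous, so queries outside $\mathbb B$ give no advantage.

Take $\mathcal X=\frac d2\mathbb B$, $H_1=NGf/2$, and $H_i=0$ for $i>1$, without noise. Stop the algorithm when agent 1 exceeds four times its worst-case expected number of calls. By Markov's inequality, this minimizes $f$ to accuracy $\epsilon'=16\epsilon/(Gd)$ with probability at least $1/2$. The term $nT_*/\log T_*$ follows.

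*LMO calls.* Let $k=\lfloor n/2\rfloor$, and let $t_1,\dots,t_k$ be independent and uniform on $[0,1]$. With $e_j$ the standard basis, put

$$v_j=\tfrac d2(e_j+t_je_{k+j}),\qquad\mathcal X=\operatorname{conv}\{v_1,\dots,v_k\},\qquad x_0=v_1.$$

Every agent has the noiseless objective $h(x)=G\|(x_1,\dots,x_k)\|$, so $h^*=Gd/(2\sqrt k)$. The LMO returns the minimizing vertex of least index.

Fix $j\ge2$, the random seed, and all $t_i$ with $i\ne j$. If $v_j$ is never returned, the run is determined by the finite sequence of returned indices. On this event the output therefore takes only countably many values as $t_j$ varies. But a feasible point with $\hat x_j>0$ satisfies $\hat x_{k+j}/\hat x_j=t_j$. So, almost surely, $\hat x_j=0$ unless $v_j$ was returned.

If $Q'$ LMO calls are made, at most $Q'+1$ of the first $k$ coordinates of $\hat x$ are nonzero, and they sum to $d/2$. Hence $h(\hat x)\ge Gd/(2\sqrt{Q'+1})$. Jensen's inequality gives

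$$(\mathbb EQ'+1)^{-1/2}\le k^{-1/2}+\frac{2\epsilon}{Gd},$$

and therefore $\mathbb EQ'=\Omega(T_*)$. □
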